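\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal orderings in tomography]{Norm-optimality of the bit-reversal ordering in the method of alternating projections for $2^n$ equally spaced X-ray directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The classical application of the method of alternating projections is the reconstruction of a function on the disc from its X-ray projections in $N$ equally spaced directions. We solve the problem of how best to order the directions when $N$ is a power of two and orderings are compared by the norm of the error operator of one unrelaxed sweep. The bit-reversal ordering, recommended on heuristic grounds by Herman and Meyer and by Guan and Gordon, turns out to be exactly optimal among all $N!$ orderings. We compute the optimal norm, which increases to $(1+\omega_0^2)^{-1/2}=0.4421\ldots$, where $\omega_0$ is the least positive solution of $\tan\omega=-\omega$. For arbitrary $N$ the analogous ordering keeps the norm bounded away from $1$. By contrast, the norm tends to $1$ in probability for a random ordering. Along a suitable sequence of values of $N$ it also tends to $1$ for the Greedy Algorithm, and even for every ordering which minimises the product of consecutive Friedrichs numbers.
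\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider $N\ge2$ closed subspaces $M_x$, $x\in\ZZ_N=\{0,\dots,N-1\}$, of a Hilbert space $X$. Write $M$ for their intersection, and $P_x$, $P_M$ for the orthogonal projections onto $M_x$, $M$. An \emph{ordering} is an enumeration $\sigma(1),\dots,\sigma(N)$ of $\ZZ_N$, and it defines the \emph{sweep} $T_\sigma=P_{\sigma(N)}\cdots P_{\sigma(1)}$. By Halperin's theorem \cite{Hal62} the powers of $T_\sigma$ converge strongly to $P_M$. The number
$$q_\sigma=\|T_\sigma-P_M\|$$
is the worst-case factor by which one sweep reduces the error, and $\|T_\sigma^n-P_M\|\le q_\sigma^n$ for $n\ge1$.

Under additional hypotheses the rate of convergence can be estimated by the product $r_\sigma=\prod_{k=1}^Nc(M_{\sigma(k)},M_{\sigma(k+1)})$ of the Friedrichs numbers of cyclically consecutive subspaces \cite{DeHu97,KaWe88}. Kayalar and Weinert \cite{KaWe88} proposed a Greedy Algorithm for minimising this product. Darwin, Jha, Roy, Seifert, Steele and Stigant \cite{DJ17} showed that the algorithm is incorrect and that minimising $r_\sigma$ is NP-hard. These results concern an estimate, and they concern arbitrary subspaces. They leave open whether the ordering which is best for the operator $T_\sigma$ itself can be found in the situations where the method is used.

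We study this question for the model problem of computed tomography. From now on $X$ is the complex $L^2$-space of the unit disc, $\theta_x=\pi x/N$, $e_x=(\cos\theta_x,\sin\theta_x)$, and $M_x$ consists of the functions whose integrals over almost all lines perpendicular to $e_x$ vanish. Then $T_\sigma$ governs the error in the algebraic reconstruction technique (ART); see \cite{Na86,SSW77}. It has been known since the work of Hamaker and Solmon \cite{HaSo78} that the order of the directions matters greatly. Natterer \cite[Section~V.4]{Na86} compares orderings numerically, and many schemes have been proposed on the strength of experiments; see \cite{MYC97}. When $N$ is a power of two, the schemes of Herman and Meyer \cite{HeMe93} and of Guan and Gordon \cite{GuGo94} both amount to counting with the binary digits reversed, which for $N=8$ gives $0,4,2,6,1,5,3,7$. This \emph{bit-reversal ordering} belongs to the following class.

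\begin{quote}\textsc{Multilevel orderings:}
The only ordering of $\ZZ_1$ is multilevel. If $N\ge2$ is a power of two, an ordering of $\ZZ_N$ is multilevel if it visits one of the two classes $\{c+2y:y\in\ZZ_{N/2}\}$, $c=0,1$, entirely before the other, and within each class the values of $y$ appear in a multilevel ordering of $\ZZ_{N/2}$.
\end{quote}

Our main result, Theorem~\ref{thm:main}, states that if $N$ is a power of two then every multilevel ordering minimises $q_\sigma$, and that
\begin{equation}\label{eq:qN}
\min_\sigma q_\sigma=q_N:=\big(1+4N(N+1)\sin^2(\vartheta_N/2)\big)^{-1/2},
\end{equation}
where $\vartheta_N$ is the least positive solution of $(N+1)\sin N\vartheta=N\sin(N-1)\vartheta$. Thus $q_2=1/3$, $q_4\approx0.3778$ and $q_8\approx0.4075$, and along the powers of two $q_N$ increases to $0.4421\ldots$.

To our knowledge no ordering for this problem has previously been proved optimal for arbitrarily large $N$. The closest general results are those of Oswald and Zhou \cite{OsZh17} and of Yu and Diakonikolas \cite{YuDi26}, who estimate a Kaczmarz sweep by means of the triangular part of a Gram matrix; see also \cite{HaHo26}. In particular, \cite{OsZh17} uses recursive paving to show that any given matrix has an ordering in which its triangular part is well bounded. That ordering is not explicit and depends on the matrix. Here one ordering must serve infinitely many Gram matrices at once, and no loss in the constants is permitted.

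In Section~\ref{sec:gram} we decompose the problem by polynomial degree and observe that in degree $N$ all orderings perform equally well, which gives the lower bound in \eqref{eq:qN}. In Section~\ref{sec:opt} we show that for a multilevel ordering no other degree is worse. We also deduce that for large powers of two the asymptotic rate of such an ordering is at most the optimal asymptotic rate raised to the power $0.64$. In Section~\ref{sec:greedy} we turn to arbitrary $N$ and show that greedy and random orderings can be far from optimal.

\section{Gram matrices}\label{sec:gram}

Given a square matrix whose indices have been ordered, its \emph{lower part} is obtained by keeping the entries $(x,y)$ for which $x$ comes strictly after $y$ and replacing the others by zero. Our first lemma is known; compare \cite{OsZh17} and \cite[Lemma~1 and Claim~1]{YuDi26}.

\begin{lem}\label{lem:sweep}
Consider a finite ordered family of unit vectors $u_x$ with span $H$. Let $T$ be the operator on $H$ which projects successively onto the hyperplanes $u_x^\perp$. Put $Ev=(\ip{v}{u_x})_x$, and let $\Gamma$ be the lower part of the Gram matrix $B=EE^*$. Then
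\begin{equation}\label{eq:diss}
\|v\|^2-\|Tv\|^2=\|(I+\Gamma)^{-1}Ev\|^2,\quad v\in H.
\end{equation}
If $B$ is invertible then $\|T\|^2=K/(1+K)$, where $K$ is the least number such that $\Gamma\Gamma^*\le KB$.
\end{lem}

\begin{proof}
Suppose that the step with index $x$ subtracts $c_xu_x$ from the current vector. Then $(I+\Gamma)c=Ev$, and the step lowers the squared norm by $|c_x|^2$. This gives \eqref{eq:diss}. If $B$ is invertible then $c$ ranges over all vectors and $\|v\|=\|B^{-1/2}(I+\Gamma)c\|$. Since $(I+\Gamma)(I+\Gamma)^*=B+\Gamma\Gamma^*$, the maximum of $\|v\|^2/\|c\|^2$ is $1+K$.
\end{proof}

We use the classical description of the spaces $M_x^\perp$ given in \cite{HaSo78,LoSh75}. If $U_j$ denotes the Chebyshev polynomial of the second kind of degree $j$, then the functions $\phi_{x,d}(\xi)=\pi^{-1/2}U_{d-1}(\xi\cdot e_x)$, $d\ge1$, form an orthonormal basis of $M_x^\perp$. Functions with different values of $d$ are orthogonal, and
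\begin{equation}\label{eq:ridge}
\ip{\phi_{x,d}}{\phi_{y,d}}=\frac{\sin d(\theta_x-\theta_y)}{d\sin(\theta_x-\theta_y)},\quad x\ne y.
\end{equation}
Hence $M^\perp$ is the orthogonal sum of the spaces $X_d=\operatorname{span}\{\phi_{x,d}:x\in\ZZ_N\}$, each of which reduces every $P_x$. Writing $T_{\sigma,d}$ for the restriction of $T_\sigma$ to $X_d$, we have
$$q_\sigma=\sup_{d\ge1}\|T_{\sigma,d}\|.$$
Let $\zeta=e^{2\pi i/N}$. After multiplication by suitable unimodular scalars the functions $\phi_{x,d}$ have the same Gram matrix as the vectors
$$u_x=d^{-1/2}\big(1,\zeta^x,\dots,\zeta^{(d-1)x}\big)\in\CC^d,$$
so $T_{\sigma,d}$ may be identified with the operator of Lemma~\ref{lem:sweep} for these vectors.

For $0\le r\le N$ let $\Pi=\Pi_r$ be the $N\times N$-matrix with entries
$$\Pi(x,y)=\frac1N\sum_{j=0}^{r-1}\zeta^{j(y-x)}.$$
It is an orthogonal projection of rank $r$ whose diagonal entries equal $\alpha=r/N$. Let $L=L_r$ be its lower part with respect to $\sigma$, and put $S=L-L^*$. If $d=kN+r$ with $0\le r<N$, then the Gram matrix of the vectors $u_x$ is $(kI+\Pi)/(k+\alpha)$. For $d\ge N$ Lemma~\ref{lem:sweep} therefore gives, for every $K\ge0$,
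\begin{equation}\label{eq:crit}
\|T_{\sigma,d}\|^2\le\frac K{1+K}\iff LL^*\le K(k+\alpha)(kI+\Pi).
\end{equation}
Note also that, with $D=\operatorname{diag}(\zeta^{rx})$,
\begin{equation}\label{eq:dual}
\Pi_r=I-D^*\Pi_{N-r}D,\qquad L_r=-D^*L_{N-r}D.
\end{equation}

Let $\omega_0=2.028757\ldots$ be the least positive solution of $\tan\omega=-\omega$, and put
$$K_N=\big(4N(N+1)\sin^2(\vartheta_N/2)\big)^{-1},$$
so that $q_N^2=K_N/(1+K_N)$.

\begin{prp}\label{prp:lower}
For every $N\ge2$ and every ordering $\sigma$ we have $\|T_{\sigma,N+1}\|=q_N$. Moreover, $K_N>(1-2/N)\omega_0^{-2}$, and $K_N\to\omega_0^{-2}$ as $N\to\infty$.
\end{prp}

\begin{proof}
Here $k=r=1$ and all entries of $\Pi$ equal $1/N$. Given $f\in\CC^N$, let $F_i$ be the sum of its last $i$ entries in the ordering $\sigma$, with $F_0=0$. Then
$$\|L^*f\|^2=\frac1{N^2}\sum_{i=1}^{N-1}|F_i|^2,\qquad
\|f\|^2+\|\Pi f\|^2=\sum_{i=1}^N|F_i-F_{i-1}|^2+\frac{|F_N|^2}N.$$
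The least admissible $K$ in \eqref{eq:crit} is thus $(N(N+1)\lambda)^{-1}$, where $\lambda$ is the least eigenvalue of the problem
$$2F_i-F_{i-1}-F_{i+1}=\lambda F_i\quad(1\le i<N),\qquad(N+1)F_N=NF_{N-1}.$$
This problem is solved by $F_i=\sin i\vartheta_N$ with $\lambda=4\sin^2(\vartheta_N/2)$.

In terms of $\varphi=(N-\frac12)\vartheta$ the equation for $\vartheta_N$ reads
$$\tan\varphi+(2N+1)\tan\frac{\varphi}{2N-1}=0.$$
The left-hand side is positive on $(0,\pi/2)$, increases from $-\infty$ on $(\pi/2,\pi)$, and is positive at $\omega_0$. Hence $(N-\frac12)\vartheta_N$ lies in $(\pi/2,\omega_0)$, and it converges to $\omega_0$. In particular our eigenvector is positive, so it belongs to the least eigenvalue. Finally, $K_N>(N-\frac12)^2/(N(N+1)\omega_0^2)>(1-2/N)\omega_0^{-2}$.
\end{proof}

We have $\cos\vartheta_2=1/3$, $\vartheta_4\approx0.55505$ and $\vartheta_8\approx0.26488$. These values and the proposition give
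\begin{equation}\label{eq:values}
K_2=\tfrac18,\qquad K_4>0.1665,\qquad K_8>0.199,\qquad K_N>0.2125\quad(N\ge16).
\end{equation}

\section{Optimality of multilevel orderings}\label{sec:opt}

Throughout this section $N$ is a power of two and, unless stated otherwise, the ordering is multilevel. Suppose that $N=m\nu$ and $1\le r\le\nu$, and put $h=1/m$. The ordering visits the $m$ residue classes modulo $m$ one after another. We call them \emph{blocks} and number them $1,\dots,m$, starting from the one visited \emph{last}. If the $i$th block is $\{c+my:y\in\ZZ_\nu\}$, define $W_i\colon\CC^r\to\CC^\nu$ by
$$W_i(y,j)=\nu^{-1/2}\zeta^{-j(c+my)}.$$
Since $r\le\nu$ this is an isometry, and the $(i,l)$ block of $\Pi$ is $hW_iW_l^*$. Furthermore, $W_iW_i^*$ is the matrix $\Pi_r$ for $\ZZ_\nu$, and the ordering induced on $\ZZ_\nu$ is multilevel. We write $S_i$ for the corresponding skew-Hermitian matrix, so that the $i$th diagonal block of $S$ is $hS_i$.

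\begin{lem}\label{lem:skew}
Let $s_N$ be the largest value of $\|S\|$ over all multilevel orderings of $\ZZ_N$ and all $0\le r\le N$. Then $s_N\le0.805-0.6/N$.
\end{lem}

\begin{proof}
Clearly $s_1=0$. Let $N\ge2$ and $1\le r\le N/2$, and take $m=2$. Given $f=(f_1,f_2)\in\CC^N$, put $v_i=W_i^*f_i$. Then
\begin{equation}\label{eq:split}
|\ip{Sf}f|\le|\im\ip{v_1}{v_2}|+\tfrac12\big(|\ip{S_1f_1}{f_1}|+|\ip{S_2f_2}{f_2}|\big).
\end{equation}
The first term is at most $\frac12\|v_1+v_2\|\|v_1-v_2\|$. Since $\frac12\|v_1+v_2\|^2=\|\Pi f\|^2$ and $\frac12\|v_1-v_2\|^2\le\|f-\Pi f\|^2$, we obtain
\begin{equation}\label{eq:onestep}
|\ip{Sf}f|\le\|\Pi f\|\|f-\Pi f\|+\tfrac12s_{N/2}\|f\|^2.
\end{equation}
This is trivial for $r=0$, and by \eqref{eq:dual} it extends to all $r\le N$. In particular $s_2\le1/2$.

Now let $N\ge4$ and $\|f\|=1$. We may again assume that $1\le r\le N/2$. Put $\tau=\|v_1\|^2+\|v_2\|^2$. In \eqref{eq:split} we bound the first term by $\tau/2$ and the others by \eqref{eq:onestep} for $\ZZ_{N/2}$. The Cauchy--Schwarz inequality gives
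$$|\ip{Sf}f|\le\tfrac12\big(\tau+\sqrt{\tau(1-\tau)}\big)+\tfrac14s_{N/4}\le\tfrac14\big(1+\sqrt2+s_{N/4}\big).$$
As $S$ is skew-Hermitian, the result follows by induction.
\end{proof}

The next lemma is the heart of the proof. It compares $L^*$ with the Volterra operator acting on vector-valued functions. A direct comparison would produce an error of order $h$ from the matrices $S_i$, which is too large. We use Jacobi's classical substitution from the calculus of variations, together with skewness, to reduce this error to order $h^2$.

\begin{lem}\label{lem:key}
In the above notation suppose that $h\|S_i\|\le\eta$ for $1\le i\le m$. Let $0<\omega<\pi$ and $A>0$, put $A'=A+h^2/12$, and assume that
\begin{equation}\label{eq:hyp}
A'\omega^2\ge1+\frac{\eta^2}{4A}.
\end{equation}
Then
$$LL^*\le\Big(A+\frac{\alpha^2+\eta^2}4\Big)I-\Big(\frac\alpha2+A'\omega\cot\omega\Big)\Pi.$$
\end{lem}

\begin{proof}
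Let $f=(f_1,\dots,f_m)\in\CC^N$. For $(i-1)h<t\le ih$ put $g(t)=f_i$, $W(t)=W_i$ and $J(t)=hS_i$, and define $F(t)=\int_0^tW^*g$. All other integrals are over $[0,1]$. We have
$$h\|f\|^2=\int\|g\|^2,\qquad h\|\Pi f\|^2=\|F(1)\|^2.$$
The $i$th diagonal block of $L^*$ is $\frac12(hW_iW_i^*-\alpha I-hS_i)$. Hence, if $\bar F_i$ denotes the mean of $F$ over the $i$th interval,
$$(L^*f)_i=W_i\bar F_i-\tfrac12(\alpha I+hS_i)f_i.$$
We expand the squared norm and sum over $i$. Since $F$ is affine on each interval and $S_i$ is skew-Hermitian, this yields
\begin{equation}\label{eq:id}
\begin{aligned}
h\|L^*f\|^2={}&\int\|F\|^2-\frac{h^2}{12}\int\|F'\|^2-\frac\alpha2\|F(1)\|^2\\
&+\frac14\int\big(\alpha^2\|g\|^2+\|Jg\|^2\big)-\int\re\ip{WF}{Jg}.
\end{aligned}
\end{equation}

Let $\gamma(t)=\omega\cot\omega t$ and $e=g-\gamma WF$. Since $\gamma$ is real and $J$ is skew-Hermitian, we may replace $g$ by $e$ in the last integrand. Therefore
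$$|\re\ip{WF}{Jg}|\le\eta\|F\|\|e\|\le A\|e\|^2+\frac{\eta^2}{4A}\|F\|^2.$$
Moreover, $\|e\|^2=\|g\|^2-\|F'\|^2+\|F'-\gamma F\|^2$. Since $\gamma'+\gamma^2=-\omega^2$ and $F(t)=O(t)$ as $t\to0$, integration by parts gives
$$Z:=\int\|F'-\gamma F\|^2=\int\|F'\|^2-\omega^2\int\|F\|^2-\omega\cot\omega\,\|F(1)\|^2.$$
We substitute these relations into \eqref{eq:id} and use $AZ\le A'Z$. The terms involving $\int\|F'\|^2$ cancel, and what remains is
$$\begin{aligned}
h\|L^*f\|^2\le{}&\Big(1+\frac{\eta^2}{4A}-A'\omega^2\Big)\int\|F\|^2+\Big(A+\frac{\alpha^2+\eta^2}4\Big)\int\|g\|^2\\
&-\Big(\frac\alpha2+A'\omega\cot\omega\Big)\|F(1)\|^2.
\end{aligned}$$
The first term is non-positive by \eqref{eq:hyp}.
\end{proof}

\begin{prp}\label{prp:upper}
Let $N\ge2$ be a power of two. Then $K_N\le K_{2N}$, and for every multilevel ordering and $0\le r\le N$ we have
\begin{equation}\label{eq:plus}
LL^*\le K_N(1+\alpha)(I+\Pi).
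\end{equation}
\end{prp}

\begin{proof}
If $r=0$ or $r=N$ then $L=0$. By \eqref{eq:dual} it therefore suffices to prove \eqref{eq:plus} for $1\le r\le N/2$, together with
\begin{equation}\label{eq:minus}
LL^*\le K_N(2-\alpha)(2I-\Pi),\quad1\le r<N/2.
\end{equation}
Let $\nu$ be the power of two such that $\nu/2<r\le\nu$, and use blocks of size $\nu$. Then $(\alpha,h)$ lies in the triangle $\Delta$ defined by $h/2\le\alpha\le h\le1/2$, whose vertices are $(0,0)$, $(\frac14,\frac12)$ and $(\frac12,\frac12)$.

\smallskip
\emph{Step 1: monotonicity, and \eqref{eq:plus} for $r=\nu$.} If $r=\nu$ then $\alpha=h$, each $W_i$ is unitary and $S_i=0$. The right-hand side of \eqref{eq:id} becomes
$$\Phi_h(F)=\int\|F\|^2+\frac{h^2}6\int\|F'\|^2-\frac h2\|F(1)\|^2.$$
Put $\Psi(F)=\int\|F'\|^2+\|F(1)\|^2$. Proposition~\ref{prp:lower}, applied to $\ZZ_m$, shows that $K_m$ is the least constant for which
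\begin{equation}\label{eq:scalar}
\Phi_h(F)\le K_m(1+h)\Psi(F)
\end{equation}
holds for all continuous scalar functions $F$ which vanish at $0$ and are affine on each of the $m$ intervals. An extremal function $F$ is also admissible for $2m$ intervals. If $K_m\ge h/4$ then
$$\Phi_{h/2}(F)\ge\Phi_h(F)-\frac{h^2}8\Psi(F)\ge K_m\Big(1+\frac h2\Big)\Psi(F),$$
and hence $K_{2m}\ge K_m$. Since $K_2=1/8$, monotonicity follows by induction. Applying \eqref{eq:scalar} to each coordinate of a vector-valued $F$, and using $K_m\le K_N$, we obtain \eqref{eq:plus} for $r=\nu$.

\smallskip
\emph{Step 2: \eqref{eq:plus} for $r<\nu$.} Put $\varepsilon=1/N$. In this case $\nu\ge4$ and $N\ge8$, so $\varepsilon\le h/4$ and $\alpha\ge h/2+\varepsilon$. By Lemma~\ref{lem:skew} we may take $\eta=0.805h-0.6\varepsilon$. Given a number $\Lambda\le K_N(1+\alpha)$, set
$$A=\Lambda-\frac{\alpha^2+\eta^2}4,\qquad R=\frac{\Lambda+\alpha/2}{A'},\qquad\omega^2=\omega_0^2+R-1.$$
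The expression $-\omega\cot\omega$ is a convex function of $\omega^2\in(0,\pi^2)$, as its power series shows. It equals $1$ at $\omega^2=\omega_0^2$ and $2.435\ldots$ at $\omega^2=\omega_0^2+3/2$. So if $1\le R\le5/2$ then $-\omega\cot\omega\le R$. If in addition $A>0$ and \eqref{eq:hyp} holds, Lemma~\ref{lem:key} gives $LL^*\le\Lambda(I+\Pi)$, as required. We now verify these conditions.

If $N=8$ then $\alpha=3/8$ and $h=1/2$. Taking $\Lambda=0.2736$ we find that $A\approx0.2116$ and $R\approx1.98$, and that $A'\omega^2>1.18$ while $1+\eta^2/(4A)<1.13$.

If $N\ge16$, take $\Lambda=(1-2\varepsilon)(1+\alpha)\omega_0^{-2}\ge0.2125(1+\alpha)$. Then
$$\begin{aligned}
A&\ge0.2125(1+\alpha)-\tfrac14\alpha^2-0.163h^2>\tfrac15,\\
\tfrac52A'-\Lambda-\tfrac12\alpha&\ge0.318(1+\alpha)-\tfrac12\alpha-\tfrac58\alpha^2-0.2h^2>0.
\end{aligned}$$
In each line the middle expression is concave, so the last inequality need only be checked at the vertices of $\Delta$. Thus $R\le5/2$, and $R\ge1$ because $\alpha/2>h^2/12$. Next,
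$$A'\omega^2=(1-2\varepsilon)(1+\alpha)+\frac\alpha2-(\omega_0^2-1)\Big(\frac{\alpha^2+\eta^2}4-\frac{h^2}{12}\Big),$$
where $\omega_0^2-1=3.1158\ldots$. Using $A>1/5$ and $\eta^2\le0.6481h^2-0.876h\varepsilon$, we obtain
$$\begin{aligned}
A'\omega^2-1-\frac{\eta^2}{4A}&\ge1.5\alpha-2\varepsilon(1+\alpha)-0.779\alpha^2-2.029\eta^2+0.2596h^2\\
&\ge1.5\alpha-2\varepsilon(1+\alpha)-0.779\alpha^2-1.056h^2+1.777h\varepsilon.
\end{aligned}$$
The last expression increases with $\alpha\in[0,1/2]$. Putting $\alpha=h/2+\varepsilon$ and using $\varepsilon\le1/16$, we see that it is at least
$$0.75h-1.251h^2-0.68\varepsilon.$$
This is positive for $h=1/2$ since $\varepsilon\le1/16$, and for $h\le1/4$ since $\varepsilon\le h/4$. Hence \eqref{eq:hyp} holds.

\smallskip
\emph{Step 3: proof of \eqref{eq:minus}.} Apply Lemma~\ref{lem:key} with $\omega=\pi/2$ and $A'=0.4053+0.27\eta^2$. Then $A>0.384$, so \eqref{eq:hyp} holds, and
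$$LL^*\le aI-\tfrac12\alpha\Pi,\qquad a=0.4053+0.52\eta^2+\tfrac14\alpha^2-\tfrac1{12}h^2.$$
Since $\Pi$ is a projection, it remains to check that
\begin{equation}\label{eq:two}
a\le2K_N(2-\alpha),\qquad a-\tfrac12\alpha\le K_N(2-\alpha).
\end{equation}
We use \eqref{eq:values}. If $N=4$ then $\alpha=h=1/4$ and we may take $\eta=0$. Thus $a<0.4158$ and $a-\alpha/2<0.2908$, while $K_4(2-\alpha)>0.2913$.

If $N\ge8$ we take $\eta=0.805h$. Then $a\le0.4053+0.254h^2+\alpha^2/4<0.54<3K_N$, which gives the first inequality in \eqref{eq:two}. For $N=8$ and $r=1,2,3$ the two sides of the second inequality satisfy
$$a-\tfrac12\alpha<0.351,\ 0.312,\ 0.317,\qquad K_8(2-\alpha)>0.373,\ 0.348,\ 0.323,$$
respectively. For $N\ge16$ the second inequality follows from
$$0.254h^2+\tfrac14\alpha^2-0.2875\alpha\le0.0197,$$
which holds at the vertices of $\Delta$ and hence, by convexity, on all of $\Delta$.
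\end{proof}

\begin{thm}\label{thm:main}
Let $N\ge2$ be a power of two. Then $q_\sigma\ge q_N$ for every ordering $\sigma$, and equality holds for every multilevel ordering. In particular, the bit-reversal ordering minimises $\|T_\sigma-P_M\|$ and satisfies
$$\|T_\sigma^n-P_M\|\le q_N^n,\quad n\ge1.$$
Along the powers of two, $q_N$ increases to $(1+\omega_0^2)^{-1/2}=0.4421\ldots$.
\end{thm}

\begin{proof}
The lower bound and the final statement follow from Propositions~\ref{prp:lower} and~\ref{prp:upper}. Let $\sigma$ be multilevel. We prove by induction on $N$ that $\|T_{\sigma,d}\|\le q_N$ for all $d\ge1$. For $d\ge N$ this follows from \eqref{eq:crit} and \eqref{eq:plus}, because $(1+\alpha)(I+\Pi)\le(k+\alpha)(kI+\Pi)$ for $k\ge1$. If $N=2$ and $d=1$ then $T_{\sigma,d}=0$.

Suppose that $N\ge4$ and $d<N$, so that the vectors $u_x$ span $\CC^d$. Write $T_{\sigma,d}=T_2T_1$, where $T_1$ and $T_2$ are the two halves of the sweep. Let $V_i\subset\CC^d$ be the orthogonal complement of the vectors used in $T_i$. Up to a diagonal unitary transformation these are the vectors $u_y$ for $\ZZ_{N/2}$ with the same value of $d$, taken in a multilevel ordering. So $T_i$ is the identity on $V_i$, leaves $V_i^\perp$ invariant, and by the inductive hypothesis has norm at most $q=q_{N/2}$ on $V_i^\perp$.

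We claim that $V_1\perp V_2$. If $d\le N/2$ then both spaces are trivial. Otherwise identify vectors with polynomials of degree less than $d$. The two spaces then consist of the polynomials $(z^{N/2}-1)p(z)$ and $(z^{N/2}+1)p(z)$, respectively, where $\deg p<d-N/2<N/2$. The claim follows.

Let $H_i$ be the operator which equals $I$ on $V_i$ and $qI$ on $V_i^\perp$. Then $T_i=C_iH_i=H_iC_i$ for some contraction $C_i$, and $\|H_2H_1\|\le q$ by the claim. Hence $\|T_2T_1\|=\|C_2H_2H_1C_1\|\le q\le q_N$.
\end{proof}

The theorem also gives information about the asymptotic rate
$$\rho_\sigma=\lim_{n\to\infty}\|T_\sigma^n-P_M\|^{1/n}.$$
Let $\rho_*=\min_\sigma\rho_\sigma$.

\begin{cor}\label{cor:rate}
If $N$ is a sufficiently large power of two and $\sigma$ is multilevel, then
$$0.284<\rho_*\le\rho_\sigma<0.443,$$
and in particular $\rho_\sigma\le\rho_*^{0.64}$.
\end{cor}

\begin{proof}
We have $\rho_\sigma\le q_N<0.443$. For the lower bound consider any ordering and take $d=2N-1$. By \eqref{eq:dual} we may multiply the vectors $u_x$ by unimodular scalars so that all off-diagonal entries of their Gram matrix equal $-1/(2N-1)$. In the notation of Lemma~\ref{lem:sweep} we have $TE^*=-E^*(I+\Gamma)^{-1}\Gamma^*$. Let $z\in(0,1)$ solve
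$$z^{-1}+z^{-2}+\dots+z^{-(N-1)}=2N-1.$$
The vector $f$ whose entries, in the given ordering, are $z,z^2,\dots,z^N$ satisfies $z^N(I+\Gamma)f+\Gamma^*f=0$. Thus $z^N$ is an eigenvalue of the sweep, and $\rho_*\ge z^N$. As $N\to\infty$, $z^N$ converges to the solution $\mu=0.2846\ldots$ in $(0,1)$ of $\mu^{-1}-1=2\log\mu^{-1}$. Finally, $0.284^{0.64}>0.443$.
\end{proof}

\section{Non-optimality of greedy and random orderings}\label{sec:greedy}

We now allow $N\ge2$ to be arbitrary. The bit-reversal ordering extends to this case if we let $x$ precede $y$ whenever $x$ has the digit $0$ in the lowest binary place in which the two numbers differ. The following crude estimate provides a benchmark against which other orderings can be judged.

\begin{prp}\label{prp:all}
For every $N\ge2$ the bit-reversal ordering satisfies $q_\sigma\le1-10^{-4}$.
\end{prp}

\begin{proof}
Fix $d\ge1$. If $d>N/2$ let $p=1$, and otherwise let $p$ be the power of two such that $1/4<pd/N\le1/2$. Put $b=pd/N$, and let $Y$ be the set of the $n=\lceil N/p\rceil$ multiples of $p$ in $\{0,\dots,N-1\}$. The set $Y$ is visited first, and the numbers $x/p$, $x\in Y$, appear in bit-reversal order. Let $E$ and $\Gamma$ be as in Lemma~\ref{lem:sweep} for the vectors $u_x$, $x\in Y$. By \eqref{eq:diss} it suffices to show that $\|Ev\|^2\ge\|v\|^2/2$ for $v\in X_d$ and that $\|\Gamma\|\le27$, since then $1-\|T_{\sigma,d}\|^2\ge1/1568$.

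If $d>N/2$ then the non-zero eigenvalues of $(kI+\Pi)/(k+\alpha)$ are at least $1/2$. If $d\le N/2$ we follow Gr\"ochenig \cite{Gr93}. The function $\psi(t)=\sum_jv_je^{\pi i(d-1-2j)t}$ satisfies $\|\psi\|=\|v\|$ and $\|\psi'\|\le\pi d\|v\|$ on any interval of length one. The points $x/N$, $x\in Y$, have gaps at most $p/N$ modulo $1$. By Wirtinger's inequality, replacing $\psi$ by its value at the nearest of these points changes it by at most $p\|\psi'\|/(\pi N)\le b\|v\|$ in $L^2$-norm. Hence $b\|Ev\|^2\ge(1-b)^2\|v\|^2$, which gives the first estimate.

For the second estimate we use the real Gram matrix \eqref{eq:ridge}, with rows and columns indexed by $x/p$. Its entries depend only on the difference $j$ of the indices. Let $\kappa(j)=\sin(\pi bj)/(\pi bj)$, with $\kappa(0)=1$. The inequalities $\pi u(1-u)\le\sin\pi u\le\pi u$, with $u=p|j|/N$, show that the entries differ from $\kappa(j)$ by at most
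$$\frac{|\sin\pi d(1-u)|}{\pi d(1-u)}\le\frac3{n-|j|},$$
where we have used $d(1-u)>b(n-1-|j|)$ and $b>1/4$. Applying Hilbert's inequality separately to $j>0$ and $j<0$, we see that these differences contribute at most $6\pi$ to $\|\Gamma\|$.

Now split the lower part of the matrix with entries $\kappa(j)$ according to the lowest binary place $l\ge0$ in which the two indices differ. The $l$th piece is a direct sum of off-diagonal corners of the Toeplitz matrix generated by the sequence $(\kappa(2^lj))_{j\in\ZZ}$. Its symbol takes only the values $\lfloor2^lb\rfloor/(2^lb)$ and $\lceil2^lb\rceil/(2^lb)$, so this matrix is within $(2^lb)^{-1}$ of the identity in norm. The pieces therefore contribute at most $2/b<8$, and $\|\Gamma\|\le6\pi+8<27$.
\end{proof}

We say that an ordering has a \emph{run} of length $\ell\le N$ if some $\ell$ cyclically consecutive elements of $\ZZ_N$ are visited in increasing or in decreasing order, possibly with other elements in between.

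\begin{lem}\label{lem:run}
There is an absolute constant $C$ such that $q_\sigma^2\ge1-C(\log\ell)^{-2}$ whenever $\sigma$ has a run of length $\ell\ge2$.
\end{lem}

\begin{proof}
Take $r=\lfloor N/2\rfloor$, so that $1/3\le\alpha\le1/2$. Represent the run by $\ell$ consecutive integers, and let $f(x)=\ell^{-1/2}e^{\pi ix/N}$ on the run and $f=0$ elsewhere. Summing the geometric series which defines $\Pi$, we obtain
$$\|L\|\ge|\im\ip{Lf}f|=\sum_{j=1}^{\ell-1}\Big(1-\frac j\ell\Big)\frac{\sin^2\pi\alpha j}{N\sin(\pi j/N)}.$$
Since $N\sin(\pi j/N)\le\pi j$ and $\sin^2\pi\alpha j+\sin^2\pi\alpha(j+1)\ge1/2$, the sum is at least a constant multiple of $\log\ell$. For $d=N+r$ any admissible $K$ in \eqref{eq:crit} satisfies $K\ge\|L\|^2/4$, and the result follows.
\end{proof}

Recall from \cite{DJ17} that the Greedy Algorithm tries each starting index, moves repeatedly to an unused index whose subspace has the least Friedrichs number with the current one, and returns a resulting ordering with the least value of $r_\sigma$. For $N\ge3$ our subspaces do not satisfy the hypotheses under which $r_\sigma$ bounds the rate of convergence, so here $r_\sigma$ is only a heuristic criterion. The next result shows that it can be a very poor one, even if it is minimised exactly.

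\begin{thm}\label{thm:greedy}
\textup{(i)} If $\sigma$ is a uniformly random ordering of $\ZZ_N$, then $q_\sigma\to1$ in probability as $N\to\infty$.

\textup{(ii)} For every $\varepsilon>0$ there are infinitely many $N$ for which the Greedy Algorithm minimises $r_\sigma$, but every ordering which minimises $r_\sigma$ satisfies $q_\sigma>1-\varepsilon$.
\end{thm}

\begin{proof}
(i) Fix $\ell$ and choose $\lfloor N/\ell\rfloor$ disjoint sets of $\ell$ consecutive elements. Each is visited in increasing order with probability $1/\ell!$, independently of the others. So there is a run of length $\ell$ with probability tending to $1$, and Lemma~\ref{lem:run} applies.

(ii) Friedrichs numbers are unchanged by passing to orthogonal complements \cite[Chapter~9]{De01}. By \eqref{eq:ridge} we therefore have $c(M_x,M_y)=\chi(|\theta_x-\theta_y|)$ for $x\ne y$, where
$$\chi(\theta)=\sup_{d\ge2}\frac{|\sin d\theta|}{d\sin\theta}\ge\max\Big\{|\cos\theta|,\frac{|4\cos^2\theta-1|}3\Big\},\quad0<\theta<\pi.$$
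The maximum on the right is at least $1/4$, with equality only at $\theta_*=\arccos\frac14$ and $\pi-\theta_*$. Near these points it equals $\chi(\theta)$, because at $\theta_*$ the term with $d=4$ is $7/32$ and the terms with $d\ge5$ are at most $(5\sin\theta_*)^{-1}<0.21$. Thus $\chi(\theta)-1/4$ is bounded above and below by positive multiples of $|\theta-\theta_*|$ near $\theta_*$, and similarly near $\pi-\theta_*$. Put $\beta=\theta_*/\pi$. It follows that if $N$ is large and $g$ is an integer with $|g-N\beta|$ sufficiently small, then $c(M_x,M_y)$ is minimal precisely when $x-y\equiv\pm g\pmod N$.

The number $\beta$ is irrational, since $2\cos\theta_*=1/2$ is not an algebraic integer. Hence there are infinitely many pairs of coprime positive integers $i,j$ with $|\beta-i/j|<j^{-2}$. For each such pair choose integers $g,N$ with $gj-iN=1$ and $j^{3/2}\le N<j^{3/2}+j$. Then $g$ and $N$ are coprime, and
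$$|g-N\beta|\le j^{-1}+Nj^{-2}\to0,\quad j\to\infty.$$
So for large $j$ the pairs with minimal Friedrichs number form a single cycle of length $N$. The minimisers of $r_\sigma$ are exactly the orderings which traverse this cycle, and the Greedy Algorithm returns one of them. Since $gj\equiv1\pmod N$, such an ordering advances by one element of $\ZZ_N$, always in the same sense, every $j$ steps. It therefore has a run of length $\lfloor N/j\rfloor$. This length tends to infinity, and the result follows from Lemma~\ref{lem:run}.
\end{proof}

\begin{rem}
Proposition~\ref{prp:lower} shows that $\min_\sigma q_\sigma\ge q_N$ for all $N\ge2$. We have proved equality only for powers of two, and we do not know whether it always holds. We do not claim that multilevel orderings minimise the asymptotic rate $\rho_\sigma$ exactly, and we have not treated relaxed projections.
\end{rem}

\end{document}
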